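# On Estimating the Average Degree with Neighbors of Neighbors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler learns about a network by querying nodes that it has already seen. Dasgupta, Kumar, and Sarlós asked whether neighbors of neighbors make the average degree cheaper to estimate. We answer this question for crawlers with matching upper and lower bounds. Consider connected simple graphs with at most $N$ nodes and mixing time at most $\tau$. We ask for relative error $\epsilon$ with probability $2/3$, and write $s=\tau/\epsilon^2$. If a query returns a list of neighbors, the worst-case number of queries is $\Theta(N)$. If it also returns their degrees, the number is $\Theta(\min\{N,(Ns)^{2/3}\})$. If it reveals $r\ge2$ hops, the number is $\Theta(\min\{N/r,\sqrt{Ns/r^3}\})$. These bounds hold when $\epsilon$ is below an absolute constant and $\tau/r^2$ and $N/r$ are above an absolute constant, with $r=1$ in the first two cases. Our estimators are given $\tau$, but need neither the number of nodes nor uniform samples.

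**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Graph Theory]; G.3 [Probability and Statistics]

**Keywords:** Average degree; Crawling; Lookahead; Query lower bounds

## 1. INTRODUCTION

The cost of measuring a network depends on what its interface reveals. A profile page may show only the names of a user's friends. It may also show how many friends each of them has, or who those friends are. When requests are rationed, it matters how much this extra information is worth.

Dasgupta, Kumar, and Sarlós [9] showed that very few samples suffice to estimate the average degree $d_{\rm avg}$, provided nodes can be drawn with probability proportional to their degree plus a chosen constant. A crawler has to produce its own samples. With a random walk it can estimate $d_{\rm avg}$ in $O(\tau d_{\rm avg}/\epsilon^2)$ queries, and Chierichetti and Haddadan [8] showed that the product $\tau d_{\rm avg}$ cannot be avoided when queries return neighbor lists. On dense graphs this is no better than downloading everything.

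The conclusions of [9] ask whether neighbors of neighbors can help, as they do in social sampling [10]. We determine how much they help a crawler in the worst case.

**Our results.** Let $s=\tau/\epsilon^2$. For connected simple graphs with at most $N$ nodes and mixing time at most $\tau$, we prove the following bounds for success probability $2/3$ (Theorem 14).

| A query reveals | Number of queries | For fixed $\tau,\epsilon,r$ |
|---|---|---|
| neighbors | $\Theta(N)$ | $N$ |
| neighbors and their degrees | $\Theta(\min\{N,(Ns)^{2/3}\})$ | $N^{2/3}$ |
| $r\ge2$ hops | $\Theta(\min\{N/r,\sqrt{Ns/r^3}\})$ | $N^{1/2}$ |

The lower bounds require $\epsilon\le\epsilon_0$, $\tau\ge K_0r^2$ and $N\ge K_0r$, with $r=1$ in the first two rows. The constants $\epsilon_0$ and $K_0$, and all hidden constants, are absolute. The first row is an easy baseline, and the other two are our contribution. The second hop gives a quadratic saving, and no fixed number of further hops improves the exponent of $N$.

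We describe two estimators. The first, Walk, follows an ordinary random walk and chooses where to query so that one answer serves many steps. Its analysis for general $r$ rests on a lower bound for the time a walk needs to leave a ball with few nodes. The second, Guess&Census, compares the degree of each seen node with a sampled count of its seen neighbors. The difference indicates which nodes lead to unexplored parts of the graph. Our lower bound for this case shows that the sampling noise in that comparison is a real obstacle.

## 2. RELATED WORK

Three lines of work bear on ours: estimation from random samples, estimation by crawling, and algorithms with lookahead.

Feige [11] and Goldreich and Ron [12] estimate the average degree from uniformly random nodes. Tětek and Thorup [17] add queries that return whole neighbor lists. Beretta and Tětek [5] add random edges. With all three kinds of access, Beretta, Chakrabarty, and Seshadhri [4] obtain the exponents $1/5$ for known size and $1/3$ for unknown size. A crawler is given neither random nodes nor random edges.

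For crawlers, averaging inverse degrees along a walk is the standard method. It is the case $c=0$ of the estimator Smooth in [9]; see also Ben-Hamou, Oliveira, and Peres [3]. Chierichetti et al. [7] study the cost of sampling a uniform node. The closest lower bound to ours is the $\Omega(\tau d_{\rm avg})$ bound of [8], proved for neighbor lists on $n$-node graphs with $d_{\rm avg}=\omega(\log n)$ and $\tau=o(n/d_{\rm avg}^2)$. We borrow from it the idea of hiding many leaves behind a few nodes.

Lookahead has been studied for walks on power-law graphs [14] and for local search and optimization [6]. Ben-Eliezer, Eden, Oren, and Fotakis [2] sample nodes by first learning a core and then entering the periphery, optionally using neighbors' degrees. Census has the same outline. Their query bound depends on structural parameters of the periphery, whereas ours assumes only a mixing bound. We know of no earlier worst-case sublinear bound for our problem under that assumption alone.

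Estimating sums by excursions from a known set is also an existing technique [1]. Our exit-time lemma uses the cutset method of Nash-Williams [15]. Virág [18] gives other lower bounds on exit times.

## 3. PRELIMINARIES

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, so that $d_{\rm avg}=2m/n\ge1$. Write $\Gamma(v)$ for the set of neighbors of $v$, also called its *list*. For $C\subseteq V$, let ${\rm vol}(C)=\sum_{v\in C}\deg(v)$ and $\pi(C)={\rm vol}(C)/2m$, and let $\partial C$ be the set of edges leaving $C$.

An algorithm starts with one *seed* node and may query any node whose name it has seen. We consider three oracles for a query at $v$.

- The *list oracle* returns $\Gamma(v)$.
- The *degree oracle* returns $\Gamma(v)$ and the degree of each of its members.
- The *$r$-hop oracle* returns $\Gamma(u)$ for every $u$ within distance $r-1$ of $v$.

Thus one hop is the list oracle, and two hops reveal the neighbors of neighbors. Every query has unit cost. Answers are stored, so no node is paid for twice.

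The *simple* walk moves to a uniformly random neighbor. The *lazy* walk, with transition matrix $P$, pauses with probability $1/2$ and otherwise takes a simple step. Its mixing time $t_{\rm mix}$ is the first time at which it is within total variation distance $1/4$ of $\pi$ from every start. Algorithms receive an integer $\tau\ge t_{\rm mix}$ and $\epsilon\in(0,1/2]$, and we keep the notation $s=\tau/\epsilon^2$.

An estimate is *accurate* if it lies in $(1\pm\epsilon)d_{\rm avg}$. The *query complexity* of a class of graphs is the least query budget with which some algorithm is accurate with probability at least $2/3$, for every graph in the class and every seed.

We use two standard facts ([13]; see also [16, Lemma 4.2]):
$$\|P^{j\tau}(x,\cdot)-\pi\|_{\rm TV}\le2^{-j},\qquad P^{2\tau}(x,y)\ge\pi(y)/4.\tag{1}$$
By the second, the second largest eigenvalue of $P$ satisfies $\lambda_2^{2\tau}\le3/4$, so $1-\lambda_2\ge1/(8\tau)$. Summing covariances, a stationary lazy walk satisfies
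$${\rm var}\Big(\sum_{i<t}f(X_i)\Big)\le16\,\tau t\,{\rm var}_\pi(f).\tag{2}$$
It also follows from (1) that the lazy walk, and hence the simple walk, hits any set with $\pi(C)\ge1/2$ in expected time at most $h:=16\tau$.

To bound the mixing times of our examples we use the following result.

**Theorem 1 (Peres and Sousi [16, Theorem 1.1]).** *Let $T_B$ be the hitting time of $B$ by the simple walk. Then $t_{\rm mix}$ is at most an absolute constant times $\max\{E_x[T_B]:x\in V,\ \pi(B)\ge1/4\}$.*

**Lemma 2.** *Let $\mu$ be a distribution on $V$. Suppose that from every node the simple walk has a randomized stopping time, of mean at most $H$, at which its position has law $\mu$. Then $t_{\rm mix}=O(H)$.*

*Proof.* Let $\pi(B)\ge1/4$. Start from $\mu$, walk until $B$ is hit, and then apply the stopping rule. The initial and final laws agree, so the vector of expected visit counts is invariant. It therefore equals $\pi$ times the expected duration. The expected number of visits to $B$ is at most $H$, which gives $\pi(B)E_\mu[T_B]\le H$. Hence $E_x[T_B]\le5H$ for all $x$, and Theorem 1 applies. □

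## 4. OUR ESTIMATORS

Throughout, $S=As$, where $A$ is a sufficiently large absolute constant.

### 4.1 Two or more hops

The first estimator runs a clock that advances by $1/\deg(v)$ at each visit to $v$. In stationarity, the clock gains $1/d_{\rm avg}$ per step on average.

**Algorithm 1** Walk

1. Run the lazy walk from the seed for $6\tau$ steps, and call its position $X_0$.
2. Continue until the first time $T$ with $\sum_{i<T}1/\deg(X_i)\ge S$.
3. Return $T/S$.

The saving comes from the choice of queries. We query the seed first. Afterwards we query only when the walk steps from a node $u$ to a node $v$ whose list is unknown.

- With the two-hop oracle, we query $u$, the node being left. This reveals the lists of $v$ and of every other node that the walk could have chosen.
- With any other oracle, we query $v$.

### 4.2 Neighbors' degrees

The procedure Census takes a guess $\nu\ge S^2$ for $n$ and uses the parameters
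$$\beta=(\nu^2/S)^{1/3},\qquad q=(\nu S)^{2/3},\qquad p=q/\nu,\qquad\eta=S/\nu.$$
They satisfy $p,\eta\le1$ and
$$q=S\beta=\eta\nu\beta,\qquad\nu/p=\beta^2\ge\nu.\tag{3}$$
Informally, Census collects the names and degrees of a set $C$ that contains most of the volume. It counts $C$ exactly, and counts the rest by walks started from random edges of $\partial C$.

**Algorithm 2** Census$(\nu)$

1. Run the lazy walk from the seed for $\lceil q\rceil$ steps, querying every node visited.
2. Repeat $\lceil q\rceil$ times: query a uniformly random node among those seen so far in this call.
3. Let $C$ be the set of nodes seen so far in this call. If $|C|>\nu$, give up.
4. Sample each node of $C$ independently with probability $p$, and query the sample. For $v\in C$, let $a(v)$ be its number of sampled neighbors, and set
$$\omega(v)=\beta+|\deg(v)-a(v)/p|,\qquad\alpha(v)=\min\{1,\eta\,\omega(v)\}.$$
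5. Select each $v\in C$ independently with probability $\alpha(v)$, and query it. For each selected $v$ and each $x\in\Gamma(v)\setminus C$, independently with probability $\eta/\alpha(v)$, run a simple walk from $x$ until it enters $C$.
6. Let $x_1,\dots,x_j$ be the nodes outside $C$ visited by these walks, with multiplicity. Return
$$\frac{{\rm vol}(C)+j/\eta}{|C|+\eta^{-1}\sum_i1/\deg(x_i)}.$$

The call also gives up as soon as lines 4 and 5 together exceed $100q$ queries. Our final estimator removes the guess by doubling.

**Algorithm 3** Guess&Census

1. Run breadth-first search for at most $\lceil S^2\rceil$ queries. If it exhausts the graph, return the exact answer.
2. For $\nu=S^2,2S^2,4S^2,\dots$:
   - Continue a single run of Walk up to a total of $\lceil2q(\nu)\rceil$ steps. If it finishes, return its answer.
   - Call Census$(\nu)$ with fresh randomness. If it gives an answer, return it.

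## 5. PROPERTIES OF OUR ESTIMATORS

We first check the accuracy of Walk and bound its cost. We then analyze Census and combine the two.

### 5.1 Accuracy of Walk

**Lemma 3.** *With probability at least $0.98$, Walk is accurate and takes at most $2Sd_{\rm avg}$ steps in total.*

*Proof.* By (1), we may take $X_0$ to be stationary at a cost of $1/64$ in probability. The function $f=1/\deg$ has $E_\pi f=1/d_{\rm avg}$ and ${\rm var}_\pi f\le1/d_{\rm avg}$.

Put $t_\pm=\lfloor(1\pm\epsilon)Sd_{\rm avg}\rfloor$. If the answer is inaccurate, then the clock is below $S$ at time $t_+$ or at least $S$ at time $t_-$. Either event is a deviation from the mean of at least $\epsilon S-1\ge\epsilon S/2$. By (2), both variances are at most $32\tau S$. Chebyshev's inequality bounds the two probabilities together by $256/A$.

An accurate run takes at most $6\tau+(1+\epsilon)Sd_{\rm avg}\le2Sd_{\rm avg}$ steps. □

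### 5.2 Query complexity of Walk

For $r\ge3$ we need to know that leaving a ball with few nodes uses much clock time. It is convenient to express this by killing the walk. The *$\kappa$-killed walk* at $v$ dies with probability $\kappa/(\deg(v)+\kappa)$ and otherwise takes a simple step.

**Lemma 4.** *Let $\rho\ge1$ be an integer and $B$ the ball of radius $\rho$ around $x$. Suppose that some node is at distance $\rho$ from $x$. The $\kappa$-killed walk from $x$ dies before reaching distance $\rho$ with probability at least*
$$\min\Big\{\frac12,\ \frac{\kappa\rho^3}{16|B|}\Big\}.$$

*Proof.* Let $\varphi(v)$ be the expected number of visits to $v$ before the walk dies or reaches distance $\rho$, divided by $\deg(v)+\kappa$. Thus $\varphi$ vanishes at distance $\rho$ and beyond. With $\Phi=\sum_v\varphi(v)$, the probability in question is $\kappa\Phi$. Assume that it is below $1/2$.

For $v$ at distance less than $\rho$, counting arrivals gives
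$$(\deg(v)+\kappa)\varphi(v)=\mathbf 1[v=x]+\sum_{u\in\Gamma(v)}\varphi(u).$$
Hence every $\psi$ that vanishes at distance $\rho$ and beyond satisfies
$$\sum_{uv\in E}(\varphi(u)-\varphi(v))(\psi(u)-\psi(v))=\psi(x)-\kappa\sum_v\varphi(v)\psi(v).\tag{4}$$

Let $V_j$ be the set of nodes at distance $j$ from $x$. Let $E_j$ be the set of edges $uv$ with $u\in V_j$ and $v\in V_{j+1}$. For $0\le j<\rho$, taking $\psi$ to be the indicator of $V_0\cup\dots\cup V_j$ gives
$$\sum_{uv\in E_j}(\varphi(u)-\varphi(v))\ge\tfrac12.\tag{5}$$
Next put $\theta=\Phi/|B|$ and take $\psi=\varphi/(\varphi+\theta)$ in (4). This gives
$$\sum_{uv\in E}\frac{\theta\,(\varphi(u)-\varphi(v))^2}{(\varphi(u)+\theta)(\varphi(v)+\theta)}\le1.\tag{6}$$

Let $a_j=\sum_{v\in V_j}(\varphi(v)+\theta)$, so that $a_0+\dots+a_\rho=2\Phi$. Since $G$ is simple, the denominators in (6) sum to at most $a_ja_{j+1}$ over $E_j$. By (5) and Cauchy–Schwarz, $E_j$ contributes at least $\theta/(4a_ja_{j+1})$ to (6). Convexity now yields
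$$1\ge\sum_{j<\rho}\frac{\theta}{(a_j+a_{j+1})^2}\ge\frac{\theta\rho^3}{(4\Phi)^2}=\frac{\rho^3}{16\Phi|B|}.$$
Thus $\kappa\Phi\ge\kappa\rho^3/(16|B|)$. □

The next theorem needs no assumption on mixing.

**Theorem 5.** *Let $r\ge2$ and $L>0$. Let $X$ be the simple walk from the seed, and let $T_L$ be the largest $t$ with $\sum_{i<t}1/\deg(X_i)\le L$. The rules of Section 4.1 generate $X_0,\dots,X_{T_L}$ and their lists with $O(1+\sqrt{nL/r^3})$ expected $r$-hop queries. They never use more than $O(1+n/r)$ queries.*

*Proof.* First let $r=2$. Let $b_t$ be the number of neighbors of $X_t$ whose lists are unknown at time $t$. The next step causes a query with probability $b_t/\deg(X_t)$, and that query reveals $b_t$ new lists. There are only $n$ lists, and the event $t<T_L$ is determined by $X_0,\dots,X_t$. Therefore
$$E\sum_{t<T_L}\frac{b_t^2}{\deg(X_t)}\le n.$$
By Cauchy–Schwarz, the expected number of queries after the first is
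$$E\sum_{t<T_L}\frac{b_t}{\deg(X_t)}\le\Big(n\cdot E\sum_{t<T_L}\frac1{\deg(X_t)}\Big)^{1/2}\le\sqrt{nL}.$$
There are never more than $n$ queries.

Now let $r\ge3$ and $\rho=\lfloor(r-1)/2\rfloor\ge r/4$. We may assume that every node has another at distance $\rho$, since otherwise the first query reveals the whole graph. The queried nodes are pairwise at distance at least $r$. Their balls $B_1,B_2,\dots$ of radius $\rho$ are therefore disjoint. Each has more than $\rho$ nodes, so there are at most $n/\rho$ queries.

Take $\kappa=1/L$. Given the trajectory of $X$, the killed walk survives to time $T_L$ with probability
$$\prod_{t<T_L}\big(1+\kappa/\deg(X_t)\big)^{-1}\ge1/e.$$
It thus suffices to bound the expected number of queries made by the killed walk.

After each query, the walk must reach distance $\rho$ from the queried node before it makes another. It can die only once, so Lemma 4 and the strong Markov property give
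$$E\sum_i\min\Big\{\frac12,\ \frac{\rho^3}{16L|B_i|}\Big\}\le1.$$
The expected number of terms equal to $1/2$ is at most $2$. The other terms satisfy $\sum|B_i|\le n$ and $E\sum1/|B_i|\le16L/\rho^3$. By Cauchy–Schwarz, their expected number is at most $4\sqrt{nL/\rho^3}$. □

**Corollary 6.** *For $r\ge2$, with probability at least $0.9$, Walk is accurate and makes $O(1+\min\{n/r,\sqrt{ns/r^3}\})$ queries to the $r$-hop oracle.*

*Proof.* Deleting the pauses from the run leaves a simple walk whose clock, including the initial steps, is at most $6\tau+S+1\le2S$. Apply Theorem 5 with $L=2S$, Markov's inequality, and Lemma 3. □

### 5.3 Accuracy and cost of Census

Write $W=V\setminus C$ and $b(v)=|\Gamma(v)\cap W|$. Given $f:V\to[0,1]$ and $e\in\partial C$, start a simple walk at the endpoint of $e$ in $W$. Let $Y_e$ be the sum of $f$ over its visits before it enters $C$.

**Lemma 7.** *If $\pi(C)\ge1/2$, then $EY_e\le h$, $EY_e^2\le2h\,EY_e$, and*
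$$\sum_{e\in\partial C}EY_e=\sum_{y\in W}f(y)\deg(y).$$
*In particular, ${\rm vol}(W)\le h|\partial C|$.*

*Proof.* From any position, the expected remaining sum is at most $h$. This gives the first bound. It also gives the second, because $Y_e^2\le2\sum_tf(X_t)\sum_{t'\ge t}f(X_{t'})$.

For $x,y\in W$, let $\mathcal G(x,y)$ be the expected number of visits to $y$ from $x$ before entering $C$. Reversibility gives $\deg(x)\mathcal G(x,y)=\deg(y)\mathcal G(y,x)$. Hence
$$\sum_{x\in W}|\Gamma(x)\cap C|\,\mathcal G(x,y)=\deg(y)\sum_{x\in W}\mathcal G(y,x)\frac{|\Gamma(x)\cap C|}{\deg(x)}=\deg(y),$$
since the last sum is the probability that the walk from $y$ eventually enters $C$. Multiply by $f(y)$ and sum over $y$. The final claim is the case $f=1$. □

**Lemma 8.** *Condition on a set $C$ in line 3 with $|C|\le\nu$ and $\pi(C)\ge1/2$. Then Census returns an inaccurate answer with probability at most $1152\,\nu/(An)$. If also ${\rm vol}(W)\le\nu\beta$, it gives up with probability at most $1/20$.*

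*Proof.* We analyze the call without its query limit, which can only suppress an answer. The quantity $\hat b(v)=\deg(v)-a(v)/p$ has mean $b(v)$ and variance at most $\nu/p=\beta^2$. So $E|\hat b(v)-b(v)|\le\beta$, and
$$E\,\omega(v)\le2\beta+b(v),\qquad E\frac{b(v)}{\omega(v)}\le1+\frac{E|\hat b(v)-b(v)|}{\beta}\le2.\tag{7}$$

Let $f$ be either $1$ or $1/\deg$, and let $F=\sum_vf(v)\deg(v)$, which is $2m$ or $n$. The numerator and the denominator in line 6 both have the form
$$\hat F=\sum_{v\in C}f(v)\deg(v)+\sum_{v\in C}Z_v.$$
Here $\eta Z_v$ is the sum of $Y_e$ over the edges at $v$ from which a walk was started. Let $M_v\le h\,b(v)$ be the sum of $EY_e$ over all edges of $\partial C$ at $v$.

Condition on line 4. The $Z_v$ are then independent. Each edge starts a walk with probability exactly $\eta$, so $EZ_v=M_v$, and $E\hat F=F$ by Lemma 7. Two distinct edges at $v$ both start walks with probability $\eta^2/\alpha(v)$. Thus
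$${\rm var}(Z_v)\le\frac{2hM_v}{\eta}+\Big(\frac1{\alpha(v)}-1\Big)M_v^2\le\frac{hM_v}{\eta}\Big(2+\frac{b(v)}{\omega(v)}\Big).$$

The conditional mean does not depend on line 4, so (7) gives ${\rm var}(\hat F)\le4hF/\eta$. Since $F\ge n$, Chebyshev's inequality yields
$$\Pr\big[|\hat F-F|>\epsilon F/3\big]\le\frac{576\,\nu}{An}.$$
If both estimates have relative error at most $\epsilon/3$, their ratio is accurate. This proves the first claim.

For the second, note that $|\partial C|\le{\rm vol}(W)\le\nu\beta$. Line 4 costs at most $p\nu=q$ queries in expectation. By (3) and (7), the selected nodes cost at most $\eta(2\nu\beta+|\partial C|)\le3q$. By Lemma 7, the walks cost at most $\eta\,{\rm vol}(W)\le q$. Markov's inequality completes the proof. □

It remains to show that lines 1 and 2 produce a suitable set. Let $C_1$ be the set seen after line 1.

**Lemma 9.** *(i) If $d_{\rm avg}>\beta$, then $\Pr[\,|C_1|\le\nu\text{ and }\pi(C_1)<1/2\,]\le256/(A\beta)$.*

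*(ii) If $\nu\ge n$, then conditioned on any $C_1$ with $\pi(C_1)\ge1/2$, the set in line 3 has ${\rm vol}(W)>\nu\beta$ with probability at most $16/A$.*

*Proof.* In this proof, $C$, $W$ and $b$ refer to the current set of seen nodes.

(i) Suppose $\pi(C)<1/2$. Then $\sum_{v\in V}b(v)={\rm vol}(W)>m$. Nodes with $b(v)<d_{\rm avg}/4$ contribute at most $m/2$ to this sum, so the other nodes have stationary measure at least $1/4$. By (1), a block of $2\tau$ steps ends at one of them with probability at least $1/16$. In that case the block adds more than $\beta/4$ nodes.

Line 1 contains $L\ge q/(4\tau)\ge A\beta/4$ blocks. The event in (i) allows at most $4\nu/\beta\le4\beta\le L/32$ such successes. Comparing with a ${\rm Bin}(L,1/16)$ variable, Chebyshev's inequality bounds its probability by $64/L$.

(ii) While ${\rm vol}(W)>\nu\beta$, Lemma 7 shows that a query in line 2 adds $|\partial C|/|C|\ge\beta/h$ nodes in expectation. Let $\delta$ be the probability that this condition lasts to the end of line 2. Then $n\ge\delta q\beta/h$. By (3), $\delta\le16\tau n/(S\beta^2)\le16/A$. □

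### 5.4 Query complexity of Guess&Census

**Theorem 10.** *With probability at least $0.9$, Guess&Census is accurate and makes $O(\min\{n,(ns)^{2/3}\})$ queries to the degree oracle.*

*Proof.* There are never more than $n$ queries. If $n\le S^2$, the search gives the exact answer, and $n\le(nS)^{2/3}$. Otherwise let $\nu^*\in[n,2n)$ be the first guess that is at least $n$.

Assume the event of Lemma 3. Since $2q=2S\beta$, Census$(\nu)$ is then called only if $d_{\rm avg}>\beta(\nu)$. By Lemmas 8 and 9, the algorithm stops with an accurate answer by round $\nu^*$, except with probability
$$0.02+\sum_{\nu\le\nu^*}\Big(\frac{256}{A\beta(\nu)}+\frac{1152\,\nu}{An}\Big)+\frac{16}A+\frac1{20}.$$
Both series are geometric, so this is $0.07+O(1/A)\le0.1$. Round $\nu$ costs $O((\nu S)^{2/3})$ queries, and the total through round $\nu^*$ is $O((nS)^{2/3})$. □

## 6. LOWER BOUNDS

In this section $K_0$ is a sufficiently large absolute constant. Put $g_\epsilon=\lfloor(2100\epsilon)^{-2}\rfloor$, and choose $\epsilon_0$ so that $g_\epsilon\ge200$ whenever $\epsilon\le\epsilon_0$. Let $\mathcal C(N,\tau)$ be the class of connected simple graphs with at most $N$ nodes and $t_{\rm mix}\le\tau$.

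### 6.1 Hiding leaves behind gates

All our examples start from a random *skeleton* with exactly $n_0$ nodes and $m_0$ edges, in which $g$ parts are designated as *gates*. Each gate receives an independent fair bit. If the bit is $1$, we attach $w$ new leaves at that gate. Nodes are named by their positions in the construction, so the names reveal no random choices.

In each example, a query *opens* at most one gate. Every answer is determined by the skeleton and the bits of the gates opened so far.

**Lemma 11.** *Suppose that $200\le g\le g_\epsilon$, $m_0\ge2n_0$, and $n_0/8\le gw\le n_0$. A deterministic algorithm that opens at most $g/20$ gates in expectation is accurate with probability at most $0.3$.*

*Proof.* With $x$ added leaves, the average degree is $d(x)=2(m_0+x)/(n_0+x)$. For $0\le x\le n_0$,
$$-(\ln d)'(x)=\frac1{n_0+x}-\frac1{m_0+x}\ge\frac1{6n_0}.$$
Each bit equal to $1$ therefore lowers $\ln d$ by at least $1/(48g)$. A fixed answer is accurate only when $\ln d$ lies in an interval of length $\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. So it is accurate for at most $1+144\epsilon g$ values of the sum of the bits.

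With probability at least $0.9$, at least $g/2$ gates remain unopened. Given the skeleton and the opened bits, the remaining bits are independent and fair. Their sum then takes any one value with probability at most $\sqrt{2/g}$. The success probability is at most $0.1+(1+144\epsilon g)\sqrt{2/g}\le0.3$. □

Our random graphs lie in $\mathcal C(N,\tau)$ with probability at least $0.99$. A valid randomized algorithm thus succeeds on them with probability at least $0.66$, and so does the deterministic algorithm obtained by fixing its coins suitably. It therefore suffices to show that a small query budget opens at most $g/20$ gates in expectation.

### 6.2 Lists and hops

**Theorem 12.** *Let $\epsilon\le\epsilon_0$, $\tau\ge K_0r^2$, and $N\ge K_0r$. With the $r$-hop oracle, the query complexity of $\mathcal C(N,\tau)$ is $\Omega(N)$ for $r=1$, and $\Omega(\min\{N/r,\sqrt{Ns/r^3}\})$ for $r\ge2$.*

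*Proof.* The skeleton has a *hub* of $k'$ nodes, which contains the seed, and $M$ *legs*. Each leg consists of $r$ layers of $k$ nodes. We place complete bipartite graphs between the hub and every first layer, and between consecutive layers of a leg. The gates are $g$ uniformly random legs. If a gate has bit $1$, each node of its last layer receives $\ell=\lfloor Mr/g\rfloor$ leaves, so $w=k\ell$.

*Few gates are opened.* A query in the hub returns no list from a last layer. The answer to a query in a leg, or at one of its leaves, depends only on whether that leg has leaves. We say that such a query opens the leg. Unopened legs remain exchangeable, so $q\le M$ queries open at most $qg/M$ gates in expectation. Lemma 11 thus gives a lower bound of $M/20$, once we check its hypotheses and membership in $\mathcal C(N,\tau)$.

*Parameters for $r\ge2$.* Take
$$g=\min\Big\{g_\epsilon,\Big\lfloor\frac N{16r}\Big\rfloor\Big\},\qquad M=\Big\lfloor\min\Big\{\frac N{16r},\sqrt{\frac{gN\tau}{K_0r^3}}\Big\}\Big\rfloor,\qquad k'=k=\Big\lfloor\frac N{4Mr}\Big\rfloor.$$
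The square root is at least $\sqrt{gN/r}\ge g$, so $M\ge g\ge200$. Considering the two possible values of $g$ shows that $M=\Omega(\min\{N/r,\sqrt{Ns/r^3}\})$.

We have $k\ge4$, $n_0=k(Mr+1)$, and $m_0=Mrk^2\ge2n_0$. Also $n_0/4\le gw\le n_0$, and the graph has at most $2n_0\le N$ nodes.

Within a leg, the distance from the hub is a birth-and-death chain. The expected time to move from layer $i$ to the preceding level is the volume of the leg from layer $i$ outward, divided by $k^2$. This is at most $2r+2\ell/k$. Whenever the walk steps into the hub, it arrives at a uniform hub node. Lemma 2 therefore applies with
$$H=1+2r^2+\frac{2r\ell}k\le3r^2+\frac{16M^2r^3}{gN}\le\frac{19\tau}{K_0}.$$
So $t_{\rm mix}\le\tau$.

*Parameters for $r=1$.* Take $k=1$, $k'=M=\lfloor N/4\rfloor$, and $g=200$. Then $n_0=2M$, $m_0=M^2$, and $n_0/4\le gw\le n_0$. The same argument gives $H\le1+(M+2\ell)/M\le4$. □

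### 6.3 Neighbors' degrees

The example for $r=1$ fails against the degree oracle, because a gate with leaves has a larger degree. We now give gates the same degree as ordinary nodes by removing some of their other edges. The removed edges are hidden in the noise of a random bipartite graph.

**Theorem 13.** *Let $\epsilon\le\epsilon_0$ and $\tau,N\ge K_0$. With the degree oracle, the query complexity of $\mathcal C(N,\tau)$ is $\Omega(\min\{N,(Ns)^{2/3}\})$.*

*Proof. Parameters.* Let
$$k=\lfloor N/5\rfloor,\qquad g=\min\{g_\epsilon,\lfloor\sqrt k\rfloor\},\qquad\ell=\min\{\lfloor\tau/K_0\rfloor,\lfloor\sqrt k/g\rfloor\},\qquad\sigma=g\ell.$$
Then $200\le\sigma\le\sqrt k$ and $\sigma=\Omega(\min\{s,\sqrt k\})$. Set
$$t=\big\lceil(k/\sigma^2)^{1/3}\big\rceil,\qquad J=\lfloor k/t\rfloor,\qquad b=\lfloor k/(\sigma t)\rfloor.$$
All three rounded quantities are at least $1$, so rounding changes each by a factor of at most two. Also $\sigma^2t^2\ge k/t\ge J$. It follows that
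$$J\ge\tfrac14(k\sigma)^{2/3}\ge2g,\qquad k/2\le\sigma tb\le k,\qquad b\le\min\{k/\sqrt J,\ k/200\}.\tag{8}$$
In particular, $J=\Omega(\min\{N,(Ns)^{2/3}\})$. We show that $q\le J/10^4$ queries do not suffice.

*The graph.* There are $2k$ nodes called *columns*, one of which is the seed. There are also $J$ *rows*, each consisting of $t$ nodes. The gates are $g$ uniformly random rows.

Each row $j$ independently chooses a uniformly random set $R_j$ of columns, of size $k-b$ if it is a gate and of size $k$ otherwise. All its nodes are joined to $R_j$. Each node of a gate also has $b$ private neighbors, called *stubs*. Hence every row node has degree exactly $k$. If a gate has bit $1$, each of its stubs receives $\ell$ leaves.

We have $n_0=2k+Jt+gtb\in[2k,4k]$, $m_0=Jtk\ge k^2/2$, and $gw=\sigma tb$. By (8), the hypotheses of Lemma 11 hold and there are at most $5k\le N$ nodes.

*Mixing.* Any two columns both belong to a given $R_j$ with probability at least $1/5$. By Hoeffding's inequality, every two columns share at least $J/10$ rows, except with probability $4k^2e^{-J/50}\le0.01$.

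Suppose this holds. Then the graph is connected, and two simple steps lead from any column to any specified column with probability at least $1/(10k)$. So after two steps from a column, we can stop with probability $1/5$ at a uniformly distributed column.

From a row node, the walk moves to a column with probability at least $1/2$. From a stub, it returns to its row node in at most $2\ell+1$ expected steps. A column is thus reached from anywhere in $O(\ell)$ expected steps. Repeating the two-step attempt gives Lemma 2 with $H=O(\ell)$. Since $\ell\le\tau/K_0$, we get $t_{\rm mix}\le\tau$.

*Few gates are opened.* We work with the unconditioned random graph and a deterministic algorithm. A row is opened when one of its nodes is queried. Its stubs and leaves cannot be seen before then.

Let $i_1$ be a uniformly random gate and $i_0$ a uniformly random row that is not a gate. We must show that $\Pr[i_1\text{ is opened}]\le1/20$. The choice of $i_0$ does not affect the run, so
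$$\Pr[i_0\text{ is opened}]\le\frac q{J-g}\le\frac{2q}J.\tag{9}$$

Let $\Delta$ be the symmetric difference of $R_{i_0}$ and $R_{i_1}$, and let $D=|\Delta|$. The size of their intersection is hypergeometric, which gives $ED=k$ and ${\rm var}(D)\le k$. So $D\ge k/2$ except with probability $4/k$.

Condition on the following data, and assume $D\ge k/2$:

- the unordered pair $\{i_0,i_1\}=\{i,i'\}$, where $i<i'$;
- the bit of $i_1$, and the other gates with their bits;
- the sets $R_j$ of all other rows;
- the sets $R_i\cap R_{i'}$ and $\Delta$.

By symmetry, each of $i$ and $i'$ is the gate with probability $1/2$. The set $R_i\cap\Delta$ is a uniform subset of $\Delta$. Its size is $(D-b)/2$ if $i$ is the gate, and $(D+b)/2$ otherwise.

The conditioning fixes the degree of every column. Until $i$ or $i'$ is opened, it also fixes every answer, with one exception: a query to a column in $\Delta$ tells which of the two rows contains it. However these columns are chosen, the successive outcomes are draws without replacement from an urn of $D$ balls, of which $(D\mp b)/2$ are red.

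We have $q\le D/8$ and $b\le D/4$. In each of the first $q$ draws, given the earlier ones, the two possible probabilities of red lie in $[1/4,3/4]$ and differ by at most $8b/(7D)$. Their Kullback–Leibler divergence is at most $\frac{16}3\big(\frac{8b}{7D}\big)^2\le7b^2/D^2$. By the chain rule, Pinsker's inequality, and (8), the total variation distance between the two laws of the draws is at most
$$\sqrt{7q/2}\cdot b/D\le4\sqrt{q/J}\le0.04.$$

The draws determine which of $i$ and $i'$, if either, is opened first. Averaging over the two cases and removing the conditioning gives
$$\Pr[i_1\text{ is opened first}]\le\Pr[i_0\text{ is opened first}]+0.04+4/k.$$
If $i_1$ is opened, then either it is opened first or $i_0$ is opened. By (9),
$$\Pr[i_1\text{ is opened}]\le4q/J+0.04+4/k\le1/20.$$
Lemma 11 completes the proof. □

### 6.4 The combined bounds

Corollary 6, Theorems 10, 12 and 13, and the trivial bound of $N$ queries give our main result.

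**Theorem 14.** *Let $\epsilon\le\epsilon_0$, $\tau,N\ge K_0$, and $s=\tau/\epsilon^2$. The query complexity of estimating the average degree on $\mathcal C(N,\tau)$ is*

- *$\Theta(N)$ with the list oracle;*
- *$\Theta(\min\{N,(Ns)^{2/3}\})$ with the degree oracle;*
- *$\Theta(\min\{N/r,\sqrt{Ns/r^3}\})$ with the $r$-hop oracle, for every $r\ge2$ with $\tau\ge K_0r^2$ and $N\ge K_0r$.*

We can also locate the density at which the second hop starts to help.

**Corollary 15.** *Under the hypotheses of Theorem 14, restrict the class to graphs with $d_{\rm avg}\le U$, where $U$ exceeds a sufficiently large absolute constant. The two-hop query complexity is then $\Theta(\min\{N,\sqrt{Ns},sU\})$.*

*Proof.* The upper bound follows from Lemma 3 and Corollary 6. For the lower bound, use the example of Theorem 12 with $r=2$ and with $N'=\min\{N,\lfloor\gamma sU^2\rfloor\}$ in place of $N$. Its average degree is at most $2k=O(1+\sqrt{N'/s})$, which is at most $U$ for a small absolute constant $\gamma$. It requires $\Omega(\min\{N',\sqrt{N's}\})$ queries. □

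Thus, for $s\le N$, the $O(sU)$ bound of the plain walk remains optimal with two hops until $U$ reaches order $\sqrt{N/s}$. Beyond that point the cost stops growing with $U$.

**Remark 16.** In [9, Section 5.3] it is conjectured that the queries needed by the smoothed walk to approach its stationary distribution, proportional to $\deg(v)+c$, can be bounded in terms of the original mixing time. No such bound can be independent of both $c$ and the size of the graph, even with any fixed number of hops. Fix $r$, $\tau=K_0r^2$ and $\epsilon=\epsilon_0$. In our examples, $c=m_0/n_0$ is within a factor of two of $d_{\rm avg}$, so $O(1)$ smoothed samples suffice for estimation by [9, Theorem 8]. Producing one sample within a small enough constant total variation distance must therefore cost $\Omega(N)$, $\Omega(N^{2/3})$, or $\Omega(\sqrt N)$ queries with the three oracles, respectively. For neighbor lists and the uniform distribution, the impossibility of such a bound already follows from [8].

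## 7. CONCLUSIONS

We determined, up to constant factors and in the range of Theorem 14, what neighbors' degrees and further hops are worth to a crawler that estimates the average degree. For fixed mixing time and accuracy in that range, degrees lower the exponent of $N$ from $1$ to $2/3$, and a second hop lowers it to $1/2$. Larger radii give a further factor of order $r^{3/2}$.

Two questions remain open. One is the analogue of Corollary 15 for the degree oracle. The other is the complexity for radii above order $\sqrt\tau$, where our upper bound still holds but our examples no longer mix fast enough.
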